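# Elementary Proofs of Two Geometric Bounds for Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lui, Ding, Huang and McCann proved that every Lipschitz dimensionality reduction (DR) map on a ball has a query with low precision and large Wasserstein error. Their proof rests on Gromov's waist theorem for the sphere and on the theory of optimal partial transport. We prove both bounds, with the same constants and quantifiers, using neither. The key step is a choice of center for a spherical convex set, which reduces the required volume estimate to one application each of the Brunn–Minkowski and Hölder inequalities. The transport problem is then solved by the triangle inequality. The argument also makes the error term in both bounds explicit.

## 1 Introduction

A retrieval system built on a DR map $f$ answers a query $x$ with the set $f^{-1}(V)$, where $V$ is a ball around $f(x)$. The desired answer is a ball $U$ around $x$. Lui, Ding, Huang and McCann [1] quantified how far apart these two sets must be when $f$ lowers the intrinsic dimension. Their two main results are an upper bound on precision [1, Theorem 2] and a lower bound on the $L_2$-Wasserstein distance [1, Theorem 4]. The second depends on the solution of a shape optimization problem [1, Theorem 5]. We give complete proofs of these three statements.

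The original argument has two difficult ingredients. One is the waist inequality for the ball, quoted from Akopyan and Karasev [2], who deduce it from the Gromov–Memarian theorem [3, 4]. It produces a query for which $f^{-1}(V)$ has large volume. The other is uniqueness in optimal partial transport [5, 6]. It is used to show that, among sets of that volume, a concentric ball is closest to $U$.

We close with a word on technique. The second ingredient can be dropped, because a set of large volume has a large second moment, and second moments bound $W_2$ from below. Quoting the first would leave the real difficulty untouched, so we prove the waist estimate that is needed. As in Gromov's method, we cut a sphere into thin convex cells whose centers lie on one fiber. The delicate part of that method is to find centers that vary continuously with the cells and also have enough mass nearby. We take the center of a cell $K$ to be the unit vector $c$ maximizing
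$$\int_K\log\langle c,x\rangle\,d\sigma(x).$$
Uniqueness of the maximizer gives continuity, and its first-order condition gives the mass estimate directly on each cell.

### 1.1 Notations

Throughout, $1\le m<n$, and $B_R^n$ is the closed ball of radius $R$ in $\mathbb R^n$. (A Lipschitz map on the open ball extends to its closure.) We write $B_r(x)$ for an open ball and $\omega_k$ for the volume of the unit $k$-ball. For $A\subset B_R^n$, the set $A\oplus\epsilon$ consists of the points of $B_R^n$ at distance less than $\epsilon$ from $A$. The uniform distribution on $W$ is $\mathbb P_W$. For a random variable or vector $\xi$ and $q>0$, put $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$.

Two quantities appear in all the bounds:
$$D=D(n,m)=\frac{\Gamma(\frac{n-m}2+1)\,\Gamma(\frac m2+1)}{\Gamma(\frac n2+1)}=\frac{\omega_n}{\omega_{n-m}\,\omega_m},\qquad
p^m(\epsilon)=\max_{0<s\le\epsilon}\frac{s^m}{(1+s^2/R^2)^{n+2}}.$$
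Bernoulli's inequality gives
$$1-(n+2)\,\epsilon^2/R^2\ \le\ p^m(\epsilon)/\epsilon^m\ \le\ 1. \tag{1}$$

## 2 Precision

### 2.1 Precision and large fibers

For $y=f(x)$, let $U=B_{r_U}(x)\subset\mathbb R^n$ and $V=B_{r_V}(y)\subset\mathbb R^m$. Following [1], define
$$\mathrm{Precision}^f(U,V)=\frac{\mathrm{Vol}_n(f^{-1}(V)\cap U)}{\mathrm{Vol}_n(f^{-1}(V))}.$$
If $f$ is $L$-Lipschitz, then $f^{-1}(V)$ contains $f^{-1}(y)\oplus(r_V/L)$. A fiber with large neighbourhoods therefore forces low precision. The next result, proved in Appendix A, supplies such a fiber.

**Proposition 1 (Waist Inequality).** *For every continuous $f:B_R^n\to\mathbb R^m$ there is $y\in f(B_R^n)$ such that*
$$\mathrm{Vol}_n\big(f^{-1}(y)\oplus\epsilon\big)\ \ge\ \omega_{n-m}\,\omega_m\,R^{n-m}\,p^m(\epsilon)\qquad\text{for all }\epsilon>0 .$$

### 2.2 Upper bound for the precision

**Theorem 1 (Precision Upper Bound; [1, Theorem 2]).** *Let $f:B_R^n\to\mathbb R^m$ be $L$-Lipschitz. There is $y\in f(B_R^n)$ such that, for all $x\in f^{-1}(y)$ and all $r_U,r_V>0$,*
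$$\mathrm{Precision}^f(U,V)\le D(n,m)\Big(\frac{r_U}{R}\Big)^{n-m}\frac{r_U^m}{p^m(r_V/L)} .$$

The proof is in Appendix B.

**Remark 1.** The theorems of [1] specify $p^m$ only through the condition $p^m(\epsilon)/\epsilon^m\to1$ as $\epsilon\to0$. Our $p^m$ meets this condition by (1), and it does not depend on $f$. Some dependence on $n$ is unavoidable, despite [1, Remark 2]. Indeed, a constant map with $x=0$ forces $p^m\le D(n,m)R^m$, which tends to $0$ as $n\to\infty$.

## 3 Wasserstein measure

The distance $W_2(\mathbb P_U,\mathbb P_W)$ is the infimum of $\|X-Y\|_2$ over all couplings of $X\sim\mathbb P_U$ and $Y\sim\mathbb P_W$. With $W=f^{-1}(V)$, it records how far the retrieved points lie from the relevant ones.

**Theorem 2 (Wasserstein Lower Bound; [1, Theorem 4]).** *Let $f:B_R^n\to\mathbb R^m$ be $L$-Lipschitz, and put*
$$r=\left(\frac{R^{n-m}\,p^m(r_V/L)}{D(n,m)}\right)^{1/n}. \tag{2}$$
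*There is $y\in f(B_R^n)$ such that, for all $x\in f^{-1}(y)$ and all $r_U,r_V>0$ with $r\ge r_U$,*
$$W_2^2\big(\mathbb P_U,\mathbb P_{f^{-1}(V)}\big)\ge\frac n{n+2}\,(r-r_U)^2 .$$
*If $n\to\infty$ with $m$, $R$, $r_V/L$ and $r_U<R$ fixed, the right side tends to $(R-r_U)^2$.*

The same $y$ serves in both theorems. Proposition 1 shows that $f^{-1}(V)$ has at least the volume of a ball of radius $r$, and the following result turns volume into distance. The proofs are in Appendix C.

### 3.1 Iso-Wasserstein inequality

**Theorem 3 (Optimal Ball; [1, Theorems 5 and 6]).** *Let $U=B_{r_U}(0)$ and $\mathcal V=\omega_nr^n$, where now $r>0$ is arbitrary.*

*(a) If $r\ge r_U$, then every measurable $W$ with $\mathcal V\le\mathrm{Vol}_n(W)<\infty$ satisfies*
$$W_2^2(\mathbb P_U,\mathbb P_W)\ge\frac n{n+2}(r-r_U)^2 .$$
*Equality holds for $W=B_r(0)$, and then $z\mapsto(r_U/r)z$ is the unique optimal transport from $W$ to $U$.*

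*(b) If $r<r_U$, the infimum of $W_2(\mathbb P_U,\mathbb P_W)$ over $\mathrm{Vol}_n(W)=\mathcal V$ is $0$ and is not attained. Over $\mathrm{Vol}_n(W)\ge\mathcal V$, the value $0$ is attained by $W=U$.*

## 4 Relation to earlier proofs

**Waist inequalities.** The partition method is due to Gromov [3]. Our Lemma 3 and the parity argument in Lemma 4 are adapted from Klartag's presentation [7, Section 3]. Weighting cells by their volume appears in [4], and the passage from the sphere to the ball is taken from [2].

The simplification lies in Lemmas 1 and 2. Memarian's proof [4] passes to limits of partitions. It studies the resulting lower-dimensional measures and their $\sin^k$-concave densities, and it must relate the maxima of those densities to the centers of the approximating cells. Lemmas 1 and 2 replace all of that analysis. No limiting cells or measures are formed, cells close to lower dimension need no separate treatment, and the cells need not have equal volume. We do not recover Gromov's exact spherical tube volume at each radius. The theorems of [1] assert only the sharp leading term, which we do obtain.

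For Gaussian measures, Akopyan and Karasev [8] simplified the choice of centers using Caffarelli's contraction theorem. In their Remark 2.2 they asked for a spherical version that would do the same on the sphere. Aryan, Han and Zhu [9] have since constructed contractions from the hemisphere using inverse mean curvature flow. Our centers require no transport map.

**Centers.** The first-order condition in Lemma 1 is the classical characterization of the log-optimal portfolio [10, Chapter 16]. Other centers defined through gnomonic projection are discussed in [11]. Bounding a log-concave function at a barycenter by Jensen's inequality is a familiar device; see for example [12]. The Gaussian correlation inequality for centered convex sets [13] suggested that a center of barycentric type would suffice here.

**Transport.** Bounding $W_2$ from below by moments is standard [14]. The point of Appendix C is that the simplest such bound is already sharp for the problem posed in [1].

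## 5 Conclusions

Both bounds of [1] follow from one volume estimate, and that estimate follows from a parity count and classical convexity. It would be interesting to know whether the logarithmic center also yields Gromov's exact tube volume at every radius.

## A Proof of the waist inequality

Besides basic measure theory and convexity, we use three textbook facts.

- **Brunn–Minkowski.** For nonempty bounded convex $A,B\subset\mathbb R^d$, the function $t\mapsto\mathrm{Vol}_d((1-t)A+tB)^{1/d}$ is concave on $[0,1]$.
- **Hölder.** If $\xi_1\xi_2\xi_3=1$ almost surely, then $\|\xi_1\|_{q_1}\|\xi_2\|_{q_2}\|\xi_3\|_{q_3}\ge1$ for all $q_1,q_2,q_3>0$. This is Hölder's inequality for $\|\xi_1\xi_2\xi_3\|_q$ with $1/q=\sum1/q_i$.
- **Parity.** Suppose a rank $d$ vector bundle over a closed $d$-manifold has a smooth section with exactly one zero, and this zero is transverse. Then every continuous section has a zero. This is the homotopy invariance of intersection numbers mod 2; the case we use is also [7, Theorem 2.1].

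Put $N=n+2$, and let $S$ be the unit sphere of $\mathbb R^N$, with surface measure $\sigma$. Distances are Euclidean. A *cell* is a set
$$K(a_1,\dots,a_J)=\{x\in S:\langle a_j,x\rangle>0\text{ for all }j\},\qquad a_1,\dots,a_J\in\mathbb R^N\setminus\{0\}.$$
For $0<\delta<1$, a cell $K$ is *$\delta$-thin* if each $c\in K$ belongs to an $(m+1)$-dimensional linear subspace whose $\delta$-neighbourhood contains $K$.

### A.1 The center of a cell

**Lemma 1 (Center).** *Each nonempty cell $K=K(a_1,\dots,a_J)$ has a point $c=c(K)\in K$, depending continuously on $(a_1,\dots,a_J)$, with the following properties. The function $\langle c,\cdot\rangle$ is positive on $K$, and for $X$ uniform on $K$,*
$$\mathbb E\,\frac{\langle\ell,X\rangle}{\langle c,X\rangle}\le\langle\ell,c\rangle\qquad\text{whenever }\langle\ell,\cdot\rangle\ge0\text{ on }K. \tag{3}$$

*Proof.* By Farkas' lemma, the vectors $\ell$ in (3) form the cone $K^*$ generated by the $a_j$. Its unit vectors are $u=\sum t_ja_j/|\sum t_ja_j|$ with $t$ in the standard simplex, and $\langle u,\cdot\rangle>0$ on $K$ for each of them. Put
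$$\Phi(u)=\int_K\log\langle u,x\rangle\,d\sigma(x).$$
This is jointly continuous in $(a,t)$. Indeed, along a convergent sequence of parameters, the functions $1_K\log\langle u,\cdot\rangle$ converge almost everywhere and are bounded in $L^2(\sigma)$.

Hence $\Phi$ has a maximizer $c$ among the unit vectors of $K^*$. It is unique, because by concavity of the logarithm the normalized midpoint of two distinct maximizers would do strictly better. Uniqueness and compactness of the simplex make $c$ continuous in $a$.

For $\ell\in K^*$ and $h>0$, comparing $c$ with $(c+h\ell)/|c+h\ell|$ gives
$$\mathbb E\log\Big(1+h\frac{\langle\ell,X\rangle}{\langle c,X\rangle}\Big)\le\log|c+h\ell| .$$
Divide by $h$ and let $h\to0$. Fatou's lemma gives (3). Taking $\ell=a_j$ in (3) shows that $\langle a_j,c\rangle>0$, so $c\in K$. ∎

**Lemma 2 (Mass near the Center).** *Let $K$ be a nonempty $\delta$-thin cell with center $c$. For $s>0$ and $\rho=(s+\delta)/(1-\delta)$,*
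$$\frac{\sigma(K\cap B_\rho(c))}{\sigma(K)}\ge\frac{s^m}{D\,(1+\rho^2)^{N}} .$$

*Proof.* Use the gnomonic coordinates $x=(c+z)/|c+z|$, with $z\in c^\perp$. Then $K$ becomes an open convex set $C\ni0$, and $\sigma$ becomes $w(z)\,dz$ with $w(z)=(1+|z|^2)^{-N/2}$. Also $|x-c|\le\arctan|z|\le|z|$.

By thinness, $K$ lies within $\delta$ of $\mathbb Rc+E$ for some $m$-dimensional subspace $E\subset c^\perp$. Let $P$ be the orthogonal projection onto $E$. Every $z\in C$ satisfies $|z-Pz|\le\delta|c+z|\le\delta(1+|z|)$, so
$$|z|\le\frac{|Pz|+\delta}{1-\delta}. \tag{4}$$
For $b\in E$, define
$$C_b=\{z\in C:|Pz-b|<s\},\qquad G(b)=\mathrm{Vol}_{N-1}(C_b).$$
The sets $C_b$ are convex, are bounded by (4), and satisfy $(1-t)C_b+tC_{b'}\subset C_{(1-t)b+tb'}$. By Brunn–Minkowski, $G^{1/(N-1)}$ is concave on the open convex set $\Omega=\{G>0\}\subset E$, which contains $PC$ and hence $0$.

Let $Z$ have density $w/\sigma(K)$ on $C$. Given $Z$, let $Y$ be uniform on the ball of radius $s$ in $E$ centered at $PZ$. Thus $Y\in\Omega$. We estimate three random variables whose product is $1$.

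*(i)* Let $A(b)=\alpha+\langle\beta,b\rangle$, with $\beta\in E$, be a supporting affine function of $G^{1/(N-1)}$ at $0$. Thus $\alpha=G(0)^{1/(N-1)}$ and $A\ge G^{1/(N-1)}$ on $\Omega$. For $z\in C$ we have $\langle\alpha c+\beta,\,c+z\rangle=A(Pz)>0$. So (3) applies to $\ell=\alpha c+\beta$ and gives $\mathbb EA(PZ)\le\alpha$. Since $\mathbb EA(Y)=\mathbb EA(PZ)$, we get
$$\|G(Y)\|_{1/(N-1)}\le G(0).$$

*(ii)* The pair $(Z,Y)$ has density $w(z)/(\sigma(K)\,\omega_ms^m)$ on $\{(z,b):z\in C_b\}$. Integrating first in $z$,
$$\Big\|\frac{w(Y)}{w(Z)\,G(Y)}\Big\|_1=\frac{1}{\sigma(K)\,\omega_ms^m}\int_\Omega w(b)\,db\le\frac{D}{\sigma(K)\,s^m}.$$
Here we used the beta integral $\int_Ew=\pi^{m/2}\,\Gamma(\frac{N-m}2)/\Gamma(\frac N2)=\omega_mD$.

*(iii)* Since $\mathbb E[\,|Y|^2\mid Z\,]\le|Z|^2+s^2$,
$$\Big\|\frac{w(Z)}{w(Y)}\Big\|_{2/N}=\Big(\mathbb E\,\frac{1+|Y|^2}{1+|Z|^2}\Big)^{N/2}\le(1+s^2)^{N/2}\le(1+\rho^2)^{N/2}.$$

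Hölder's inequality now gives $G(0)\ge\sigma(K)\,s^m\,D^{-1}(1+\rho^2)^{-N/2}$. By (4), $|z|<\rho$ on $C_0$. Hence
$$\sigma(K\cap B_\rho(c))\ge\int_{C_0}w\ge(1+\rho^2)^{-N/2}\,G(0),$$
and the lemma follows. ∎

### A.2 Thin cells with centers on one fiber

**Lemma 3 (Thin Cells).** *For $0<\delta<1$ there are surjective linear maps $T_1,\dots,T_J:\mathbb R^N\to\mathbb R^{m+1}$ such that $K(T_1^\top v_1,\dots,T_J^\top v_J)$ is $\delta$-thin for all unit vectors $v_1,\dots,v_J\in\mathbb R^{m+1}$.*

*Proof.* Call a finite sequence in $S$ *separated* if each term is at distance at least $\delta$ from the span of the earlier terms. The separated sequences of length $m+2$ form a compact set. Each is linearly independent, so some linear map sends it to the vertices of a simplex in $\mathbb R^{m+1}$ with $0$ in its interior. That map is surjective and also works for all nearby sequences. By compactness, finitely many maps $T_1,\dots,T_J$ serve all the sequences.

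The vertices of such a simplex cannot all satisfy $\langle v_j,\cdot\rangle>0$. So the cell contains no separated sequence of length $m+2$. Given $c$ in the cell, take a maximal separated sequence in the cell starting at $c$. Its span has dimension at most $m+1$ and, by maximality, is within $\delta$ of every point of the cell. Enlarge the span to dimension $m+1$ if necessary. ∎

**Lemma 4 (Partition).** *Let $g:S\to\mathbb R^m$ be continuous and $0<\delta<1$. Up to a null set, $S$ is a finite disjoint union of nonempty $\delta$-thin cells $K$ for which the values $g(c(K))$ all coincide.*

*Proof.* Take $T_1,\dots,T_J$ from Lemma 3, and consider the complete binary tree of depth $J$. Write $\tau'$ for the sibling of a non-root vertex $\tau$. Let $\mathcal X$ be the set of labelings of the non-root vertices by unit vectors $v_\tau\in\mathbb R^{m+1}$ with $v_{\tau'}=-v_\tau$. Let $\mathcal Y$ be the space of labelings by vectors of $\mathbb R^m$ obeying the same sign rule. Then $\mathcal X$ is a product of spheres, and $\dim\mathcal X=\dim\mathcal Y=m(2^J-1)$.

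The automorphism group $H$ of the tree acts on both spaces by permuting vertices. The action on $\mathcal X$ is free: a moved vertex nearest to the root goes to its sibling, which has the opposite label. Equivariant maps $\mathcal X\to\mathcal Y$ are therefore the sections of the vector bundle $(\mathcal X\times\mathcal Y)/H\to\mathcal X/H$.

One such map deletes the last coordinate of every label. Its zeros are the labelings by $\pm e_{m+1}$, which are transverse zeros and form a single orbit. By the parity fact, every continuous equivariant map $\mathcal X\to\mathcal Y$ has a zero.

Given $v\in\mathcal X$, assign to the leaf reached by the path $\tau_1,\dots,\tau_J$ the cell $K(T_1^\top v_{\tau_1},\dots,T_J^\top v_{\tau_J})$. These cells are $\delta$-thin and disjoint, and they cover $S$ outside finitely many hyperplanes. For each vertex $\tau$, put
$$M_\tau=\sum\sigma(K),\qquad Q_\tau=\sum\sigma(K)\,g(c(K)),$$
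summing over the nonempty cells of the leaves at or below $\tau$. Both are continuous in $v$, because $\sigma(K)$ is continuous, $c(K)$ is continuous where $\sigma(K)>0$, and $g$ is bounded. Thus
$$F_\tau(v)=M_{\tau'}Q_\tau-M_\tau Q_{\tau'}$$
defines a continuous equivariant map $F:\mathcal X\to\mathcal Y$, which must vanish at some $v$.

At this $v$, two siblings of positive mass have the same mean $Q/M$, and so share it with their parent. If only one sibling has positive mass, it again has its parent's mean. Descending from the root, every nonempty cell has $g(c(K))$ equal to the mean at the root. ∎

### A.3 Proof of Proposition 1

By scaling, assume $R=1$. Let $\Pi:S\to B_1^n$ be the projection onto the first $n$ coordinates. It is $1$-Lipschitz. It also sends the uniform distribution to the uniform distribution, since $d\sigma=du\,d\theta$ in the coordinates $\big(u,\sqrt{1-|u|^2}\cos\theta,\sqrt{1-|u|^2}\sin\theta\big)$.

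Apply Lemma 4 to $g=f\circ\Pi$, and let $y_\delta$ be the common value at the centers. For every cell $K$ of the partition, $\Pi$ maps $K\cap B_\rho(c(K))$ into $f^{-1}(y_\delta)\oplus\rho$. Summing Lemma 2 over the cells gives, for all $s>0$,
$$\frac{\mathrm{Vol}_n(f^{-1}(y_\delta)\oplus\rho)}{\omega_n}\ge\frac{s^m}{D\,(1+\rho^2)^N},\qquad\rho=\frac{s+\delta}{1-\delta}.$$

Choose a sequence $\delta\to0$ along which $y_\delta$ converges to some $y\in f(B_1^n)$. By compactness and continuity of $f$, any neighbourhood of $f^{-1}(y)$ eventually contains $f^{-1}(y_\delta)$. For fixed $0<s<\epsilon$ we have $\rho\to s$, so eventually $f^{-1}(y_\delta)\oplus\rho\subset f^{-1}(y)\oplus\epsilon$. Therefore
$$\mathrm{Vol}_n(f^{-1}(y)\oplus\epsilon)\ge\frac{\omega_n}{D}\,\frac{s^m}{(1+s^2)^{n+2}} .$$
Take the supremum over $s<\epsilon$ and use $\omega_n/D=\omega_{n-m}\omega_m$. ∎

## B Proof of Theorem 1

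Take $y$ from Proposition 1 and define $r$ by (2). Since $f^{-1}(V)\supset f^{-1}(y)\oplus(r_V/L)$,
$$\mathrm{Vol}_n(f^{-1}(V))\ge\omega_{n-m}\,\omega_m\,R^{n-m}\,p^m(r_V/L)=\omega_nr^n. \tag{5}$$
Hence $\mathrm{Precision}^f(U,V)\le(r_U/r)^n$, which is the stated bound. ∎

## C Proofs for Section 3

*Proof of Theorem 3.* (a) Let $X\sim\mathbb P_U$ and $Y\sim\mathbb P_W$ be coupled in any way, and put $\kappa=\sqrt{n/(n+2)}$. The volume assumption gives $\mathbb P(|Y|\le t)\le(t/r)^n$, so
$$\mathbb E|Y|^2\ge\int_0^r2t\,\big(1-(t/r)^n\big)\,dt=\kappa^2r^2,$$
with equality when $W=B_r(0)$. In the same way $\|X\|_2=\kappa r_U$. By the triangle inequality,
$$\|Y-X\|_2\ge\|Y\|_2-\|X\|_2\ge\kappa\,(r-r_U).$$
For $W=B_r(0)$, the coupling $X=(r_U/r)Y$ gives equality. It is the only coupling that does, because equality in the triangle inequality of $L^2$ forces $Y$ to be a positive constant multiple of $X$.

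(b) Split $U$ into finitely many measurable pieces of diameter at most $\eta$. Form $W$ by keeping the fraction $\mathcal V/\mathrm{Vol}_n(U)$ of the volume of each piece. Then $\mathbb P_U$ and $\mathbb P_W$ give each piece the same mass, and coupling them piece by piece shows that $W_2(\mathbb P_U,\mathbb P_W)\le\eta$. So the infimum is $0$. It is not attained, since $\mathbb P_W=\mathbb P_U$ would force $\mathrm{Vol}_n(W)=\mathrm{Vol}_n(U)$. The last assertion is immediate. ∎

*Proof of Theorem 2.* Take $y$ from Proposition 1 and move the origin to $x$. By (5), Theorem 3(a) applies to $W=f^{-1}(V)$ and gives the inequality.

For the limit, (5) shows that $r\le R$. We have $D\le1$ because $B_1^n\subset B_1^{n-m}\times B_1^m$. Choosing $s=\min\{r_V/L,\ R/\sqrt{n+2}\}$ in the definition of $p^m$ gives $p^m(r_V/L)\ge s^m/e$. Hence $r\ge(R^{n-m}s^m/e)^{1/n}$, which tends to $R$. ∎

**Remark 2.** Both theorems remain true if $U$ is replaced by $U\cap B_R^n$. The precision does not change. For $X$ uniform on this convex set, shrinking toward $x$ shows that $\mathbb P(|X-x|\le tr_U)\ge t^n$ for $0\le t\le1$. Thus $\|X-x\|_2\le\kappa r_U$, which is all that the Wasserstein lower bound uses.
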